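# The price of optimality at infeasible limit points

Claude

*Autonomous unpublished manuscript*

**Abstract**

On infeasible problems, Augmented Lagrangian methods approach stationary points of the infeasibility that satisfy the Approximate KKT (AKKT) conditions of a problem with shifted constraints. We prove that the usual stronger conclusions carry a curse of dimensionality. Consider problems in a box of $\mathbb R^n$ with data of class $C^q$, $q\ge2$, and count the evaluations needed to reach an $\varepsilon$-stationary point of the infeasibility. The AKKT property is compatible with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ evaluations. If $n\ge3$, any deterministic or randomized algorithm that guarantees AGP, CAKKT, PAKKT, or KKT under an error bound for the shifted problem needs at least a multiple of $\varepsilon^{-(n-1)/q}$ evaluations in the worst case. If $n\ge 2q+1$, this order is exact, and it suffices to make every limit point a global minimizer of the objective function subject to minimal infeasibility. For $n\ge3$, we also construct random problems on which every algorithm with complexity exponent below $(n-1)/(4q)$ almost surely returns points that converge to the *maximizer* of the objective function subject to minimal infeasibility.

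**Key words:** Nonlinear Programming, infeasible problems, sequential optimality conditions, evaluation complexity, lower bounds.

## 1 Introduction

When the constraints of a model cannot be satisfied, one would like to violate them as little as possible and, subject to this, to minimize the objective function. Birgin, Martínez, and Prudente [11] showed that an Augmented Lagrangian method has this *ideal* property if its subproblems are solved globally and its multipliers are reset when they exceed their safeguards. With local subproblem solutions, they proved that each limit point $x^*$ is stationary for the infeasibility and satisfies the AKKT conditions of a problem $PA(x^*)$, whose constraints are shifted so as to hold at $x^*$. They obtained the KKT conditions under a qualification of constant rank type (CPG), and argued informally that results of this kind are the best available for affordable algorithms.

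Much more is now known about *feasible* limit points. They satisfy sequential conditions stronger than AKKT [2, 4], and they are KKT points whenever a local error bound holds [5, 17]. For *convex* infeasible problems, convergence to least-violation solutions has been established in [7, 14, 15]. This suggests that the local results of [11] could be strengthened, perhaps by changing the algorithm.

We determine the cost of doing so. Following the complexity theory of Augmented Lagrangians [9, 10], we count the evaluations required to produce an iterate that is $\varepsilon$-stationary for the infeasibility. The optimality requirement is purely asymptotic: it concerns limit points and prescribes no rate. For box-constrained problems with $C^q$ data, $q\ge 2$ and $n\ge2q+1$, the worst-case costs are as follows.

| Guarantee at every limit point $x^*$ | Evaluations |
|---|---|
| AKKT for $PA(x^*)$, as in [11] | $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ |
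| AGP, CAKKT, or PAKKT for $PA(x^*)$ | $\Theta(\varepsilon^{-(n-1)/q})$ |
| KKT for $PA(x^*)$ under an error bound, or for concave constraints | $\Theta(\varepsilon^{-(n-1)/q})$ |
| Global optimality subject to minimal infeasibility | $\Theta(\varepsilon^{-(n-1)/q})$ |

Thus, each of these modest improvements costs as much as the ideal property. The hard problems have a linear objective function, $n-1$ affine constraints, and one concave constraint. All the stationary points of their infeasibility are global minimizers, and they form a segment.

The closest negative results that we know concern other tasks. Global minimization requires dense sampling [21], and minimizing a general $C^q$ function of $d$ variables requires of the order of $\varepsilon^{-d/q}$ evaluations [19]. These arguments hide an isolated well, which an algorithm that promises only a local condition is free to ignore. Our wells must be placed without leaving any other stationary point. For this we use hidden descent paths, an idea from lower bounds for local search [1, 12, 22]. The oracle model follows [13, 19]. Hinder and Jiang [16] nest hard instances to obtain asymptotic lower bounds for stochastic convex optimization, and we use nesting for a similar purpose.

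Section 2 defines the algorithms and properties under study. The hard problems are described in Section 3 and the lower bounds are proved in Section 4. Section 5 gives the matching algorithm, and Section 6 contains final remarks.

**Notation.** The norm $\|\cdot\|$ is Euclidean and $v_+$ is the componentwise positive part of $v$. The columns of $\nabla h$ are the gradients of the components of $h$. The projection onto $\Omega$ is $P_\Omega$ and the normal cone at $x$ is $\mathcal N_\Omega(x)$.

## 2 Local algorithms and affordable properties

We deal with the problem

$$
\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega=[0,1]^n, \tag{1}
$$

where $n\ge2$ and $f,h,g$ are of class $C^q$ near $\Omega$, for an integer $q\ge2$. Define

$$
\Gamma(x)=\|h(x)\|^2+\|g(x)_+\|^2,\qquad \Gamma^*=\min_\Omega\Gamma,\qquad S=\operatorname*{argmin}_\Omega\Gamma,\qquad f^*=\min_S f.
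$$

A point of $S$ at which $f=f^*$ will be called *ideal*. We measure stationarity of a function $\Phi$ by $\chi_\Phi(x)=\|P_\Omega(x-\nabla\Phi(x))-x\|$, and write $\chi=\chi_\Gamma$. For $x^*\in\Omega$, the problem $PA(x^*)$ of [11] is

$$
\text{Minimize } f(x)\quad\text{subject to}\quad H(x):=h(x)-h(x^*)=0,\quad G(x):=g(x)-g(x^*)_+\le0,\quad x\in\Omega .
$$

We say that the *error bound* holds at $x^*$ if the distance from $x$ to the feasible set of $PA(x^*)$ is $O(\|H(x)\|+\|G(x)_+\|)$ for $x\in\Omega$ near $x^*$. The next definition gives the multiplier forms of the conditions of [2, 3, 6, 18], with the box treated as an abstract constraint.

**Definition 2.1.** The point $x^*$ is an AKKT point of $PA(x^*)$ if there exist $y^k\to x^*$, $\lambda^k$, $\mu^k\ge0$, and $\nu^k\in\mathcal N_\Omega(x^*)$ such that $\mu_i^k=0$ whenever $G_i(x^*)<0$ and

$$
\nabla f(y^k)+\nabla H(y^k)\lambda^k+\nabla G(y^k)\mu^k+\nu^k\to0. \tag{2}
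$$

The stronger conditions require, in addition, the following.

- **AGP:** $\mu_i^k\min\{0,G_i(y^k)\}\to0$ for all $i$.
- **CAKKT:** $\lambda_i^kH_i(y^k)\to0$ and $\mu_i^kG_i(y^k)\to0$ for all $i$.
- **PAKKT:** $(\lambda^k,\mu^k)/\|(1,\lambda^k,\mu^k)\|_\infty$ converges to some $(\bar\lambda,\bar\mu)$ and, for large $k$, $\bar\lambda_iH_i(y^k)>0$ whenever $\bar\lambda_i\neq0$, and $G_i(y^k)>0$ whenever $\bar\mu_i>0$.

**Proposition 2.1.** *An ideal point $x^*$ is an AGP, CAKKT, and PAKKT point of $PA(x^*)$. It is a KKT point if the error bound holds at $x^*$, or if the constraints are concave inequalities.*

*Proof.* Feasible points of $PA(x^*)$ satisfy $\Gamma\le\Gamma(x^*)$, so they lie in $S$. Hence $x^*$ solves $PA(x^*)$. The last assertion follows because both hypotheses are constraint qualifications.

The first assertion follows from the standard penalty argument. If $y^k$ minimizes $f+\|\cdot-x^*\|^2+k(\|H\|^2+\|G_+\|^2)$ on $\Omega$, then $y^k\to x^*$ and the last term tends to zero. Take $\lambda^k=2kH(y^k)$ and $\mu^k=2kG(y^k)_+$, and pass to a subsequence. □

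**Definition 2.2.** A *local algorithm* assigns to each problem a sequence of trial points $\xi^1,\xi^2,\ldots\in\Omega$ and a sequence of approximate solutions $x^1,x^2,\ldots\in\Omega$. The point $\xi^1$ is fixed. If the data of another problem coincide with the given data in neighborhoods of $\xi^1,\dots,\xi^N$, then both problems produce the same $x^N$ and $\xi^{N+1}$. We define

$$
N(\varepsilon)=\inf\{N:\chi(x^N)\le\varepsilon\}.
$$

A randomized algorithm also depends on an independent seed, measurably for each fixed problem.

An evaluation may therefore return all the derivatives of the data, and other computations are free. In a method with outer iterations, $x^N$ is the last outer iterate available after $N$ evaluations. By limit points of an algorithm we mean limit points of $\{x^N\}$.

Both of our algorithms use the following projected gradient procedure.

**Procedure $\mathrm{PG}(x,\rho,\delta)$.** Let $\Phi=\Gamma+f/\rho$, with $\rho\ge1$. While $\chi_\Phi(x)>\delta$, replace $x$ with $x^+=P_\Omega(x-\alpha\nabla\Phi(x))$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ such that

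$$
\Phi(x^+)\le\Phi(x)-\|x^+-x\|^2/(2\alpha). \tag{3}
$$

The gradient of $\Phi$ has a Lipschitz constant $L\ge1$ on $\Omega$ that does not depend on $\rho$. Condition (3) holds if $\alpha\le1/L$, and $\|x^+-x\|\ge\alpha\chi_\Phi(x)$ for $\alpha\le1$ [8]. Each step thus reduces $\Phi$ by at least $\delta^2/(4L)$. For $\delta\le1$, the procedure stops after $O(\delta^{-2})$ evaluations, at a point where

$$
\chi\le\delta+\max_\Omega\|\nabla f\|/\rho. \tag{4}
$$

On infeasible problems, the method of [11] with multiplier resets eventually becomes a quadratic penalty method. We take the following version as our benchmark.

**Algorithm 2.1.** Given $\bar x^0\in\Omega$, compute $\bar x^k=\mathrm{PG}(\bar x^{k-1},2^k,2^{-k}/k)$ for $k=1,2,\dots$.

The next theorem only collects familiar properties of penalty methods (compare [2, 10, 11]).

**Theorem 2.1.** *Algorithm 2.1 satisfies $N(\varepsilon)=O(\varepsilon^{-2}\log^2(1/\varepsilon))$ and $\chi(x^N)=O(N^{-1/s})$ for every $s>2$. Each limit point $x^*$ satisfies $\chi(x^*)=0$ and is an AKKT point of $PA(x^*)$. If $x^*$ is feasible for (1), it is also an AGP and a PAKKT point.*

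*Proof.* Iteration $k$ takes $O(k^24^k)$ evaluations, and $\chi(\bar x^k)=O(2^{-k})$ by (4). This gives the complexity bounds and $\chi(x^*)=0$.

Along a subsequence that converges to $x^*$, write $y=\bar x^k$, $\rho=2^k$, and $y^+=P_\Omega(y-\nabla\Phi(y))$. Set

$$
\lambda^k=2\rho h(y),\qquad\mu^k=2\rho g(y)_+,\qquad\nu^k=\rho\,(y-\nabla\Phi(y)-y^+).
$$

For large $k$, we have $\nu^k\in\mathcal N_\Omega(y^+)\subseteq\mathcal N_\Omega(x^*)$, and $\mu_i^k=0$ if $G_i(x^*)<0$. The left-hand side of (2) is $\rho(y-y^+)$, whose norm is at most $1/k$. If $x^*$ is feasible, then $H=h$ and $G=g$, and the additional requirements of AGP and PAKKT hold along a further subsequence. □

### Counter-Example

For the method of [11] itself, the error bound cannot replace CPG, even with quadratic constraints. On the box $[-1,1]^2$, let

$$
f(z,t)=t,\qquad h(z,t)=\big(z,\ 1-z^2/2,\ \tfrac32z(z+t)\big).
$$

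Then $\Gamma=1+z^4/4+\frac94z^2(z+t)^2$. At a point $(z,-4z/3)$ with $z>0$,

$$
\nabla\Gamma=\begin{pmatrix}0\\-3z^3/2\end{pmatrix},\qquad\nabla^2\Gamma=z^2\begin{pmatrix}2&3/2\\3/2&9/2\end{pmatrix}\succ0 .
$$

For large $\rho$, the choice $z^3=4/(3\rho)$ gives a strict local minimizer of $f+\frac\rho2\Gamma$. These points are admissible iterates once the multipliers have been reset, and they converge to the origin. The feasible set of $PA(0)$ is $\{z=0\}$ and the error bound holds, because $H_1=z$. However, the origin is not a KKT point of $PA(0)$.

This example leaves open the possibility that another algorithm does better. The next two sections deal with all algorithms.

## 3 A family of infeasible problems

In this section and the next, $n\ge3$, $d=n-1$, and $x=(z,t)\in\mathbb R^d\times\mathbb R$.

**Definition 3.1.** A function $a\in C^q(\mathbb R^d)$ is *admissible* if the following conditions hold.

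1. We have $a\ge0$, and $a$ vanishes with all its derivatives of order at most $q$ at a point $z^*\in(0,1)^d$.
2. The point $z^*$ is the only stationary point for the minimization of $a$ on $[0,1]^d$.
3. We have $\|\nabla^2a\|\le1/10$ on $\mathbb R^d$, and the partial derivatives of orders $0,\dots,q$ are bounded in modulus by $1$ on $[0,1]^d$.

Let $\theta(t)=3-t-t^2$. We denote by $\mathcal H$ the family of problems

$$
\begin{array}{ll}
\text{Minimize}& t\\
\text{subject to}& g_i(x):=z_i+1\le0,\quad i=1,\dots,d,\\
& g_n(x):=\Big(4n-\sum_{i=1}^d(z_i+1)^2+\theta(t)a(z)\Big)^{1/2}\le0,\\
& x\in\Omega,
\end{array} \tag{5}
$$

with $a$ admissible. On $\Omega$, the radicand is at least $4$. Thus the derivatives of the data up to order $q$ are bounded uniformly on $\mathcal H$. All the relaxable constraints are violated throughout $\Omega$, and

$$
\Gamma(z,t)=4n+\theta(t)a(z). \tag{6}
$$

**Lemma 3.1.** *For each problem in $\mathcal H$, the following statements hold.*

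*(a) The constraints are concave on a neighborhood of $\Omega$.*

*(b) The function $\chi$ vanishes exactly on $S=\{z^*\}\times[0,1]$, and*

$$
\chi(z,t)\ge\min\{1-t,\ a(z)\}. \tag{7}
$$

*(c) For every $x^*\in S$, the feasible set of $PA(x^*)$ is $S$ and the error bound holds.*

*(d) The point $\hat x=(z^*,1)$, which maximizes $f$ on $S$, is an AKKT point of $PA(\hat x)$. It is not a KKT, AGP, CAKKT, or PAKKT point.*

*Proof.* (a) From $0\le a(z-10\nabla a(z))\le a(z)-5\|\nabla a(z)\|^2$ we get $\|\nabla a\|^2\le a/5$. Near $\Omega$, both $|\theta|$ and $|\theta'|$ are at most $4$. Hence the second derivative of the radicand in a direction $(v,\tau)$ is at most

$$
-2\|v\|^2+\tfrac25\|v\|^2+8\sqrt{a/5}\,|\tau|\|v\|-2a\tau^2=-2\Big(\sqrt a\,|\tau|-\tfrac2{\sqrt5}\|v\|\Big)^2\le0 .
$$

The square root of a positive concave function is concave.

(b) Since $\theta>0$, (6) shows that stationarity of $(z,t)$ implies stationarity of $z$ for $a$, and so $z=z^*$. Conversely, all the points $(z^*,t)$ minimize $\Gamma$. The last component of $P_\Omega(x-\nabla\Gamma(x))-x$ is $\min\{1-t,(1+2t)a(z)\}$, which gives (7).

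(c) Feasible points of $PA(x^*)$ lie in $S$, and $g$ is constant on $S$. This identifies the feasible set.

Write $u=z-z^*$, so that $G_i=u_i$ for $i\le d$. On $S$, we have $\nabla g_n=(-\omega,0)$, where $\omega_i=(z_i^*+1)/g_n(x^*)>0$. Taylor's formula at $(z^*,t)$ and concavity give, near $S$,

$$
-\omega^Tu-C\|u\|^2\le G_n(x)\le-\omega^Tu. \tag{8}
$$

Consequently,

$$
\sum_{i=1}^d\omega_i|u_i|=2\sum_{i=1}^d\omega_i(u_i)_+-\omega^Tu\le2\sum_{i=1}^d\omega_iG_i(x)_++G_n(x)_++C\|u\|^2 .
$$

For small $u$, the last term can be absorbed in the left-hand side. Since $\operatorname{dist}(x,S)=\|u\|$ on $\Omega$, the error bound follows.

(d) We have $\mathcal N_\Omega(\hat x)=\{0\}\times\mathbb R_+$. Therefore, (2) reads

$$
\mu_i^k+\mu_n^k\,\partial_ig_n(y^k)\to0\quad(i\le d),\qquad1+\mu_n^k\,\partial_tg_n(y^k)+\nu_n^k\to0, \tag{9}
$$

where $\nu_n^k\ge0$ and $\partial_tg_n=\theta'a/(2g_n)$. The KKT conditions fail because $\partial_tg_n(\hat x)=0$. To verify AKKT, take $y^k=(z^k,1)$ with $z^*\ne z^k\to z^*$, and set $\nu^k=0$, $\mu_n^k=-1/\partial_tg_n(y^k)$, and $\mu_i^k=-\mu_n^k\partial_ig_n(y^k)$. These multipliers are positive for large $k$.

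Now consider any sequences as in Definition 2.1, and let $u^k$ be the value of $u$ at $y^k$. Since $|\partial_tg_n|=O(\|u\|^2)$, (9) implies that $\liminf\mu_n^k\|u^k\|^2>0$. Hence

$$
\mu_n^k\to\infty,\qquad\mu_n^k\|u^k\|\to\infty,\qquad\mu_i^k/\mu_n^k\to\omega_i>0 . \tag{10}
$$

Under AGP, the first $d$ constraints give $\liminf\mu_n^ku_i^k\ge0$ for all $i$. The last constraint and (8) give $\limsup\mu_n^k\omega^Tu^k\le0$. Together, these imply $\mu_n^ku^k\to0$, which contradicts (10). CAKKT implies AGP, so it fails too.

Under PAKKT, (10) forces $\bar\mu_i>0$ for all $i\le n$. Then $u^k$ has positive components and $G_n(y^k)>0$, which contradicts (8). □

By (7), an $\varepsilon$-stationary point must either have $t\ge1-\varepsilon$ or satisfy $a(z)\le\varepsilon$. We will make the second alternative expensive.

## 4 Lower bounds

A *search* is a rule that assigns points $\pi^1,\pi^2,\ldots\in\mathbb R^d$ to each nonnegative $C^q$ function, in such a way that $\pi^i$ is determined by the values of the function in arbitrarily small neighborhoods of $\pi^1,\dots,\pi^{i-1}$. A local algorithm applied to (5) defines a search on $a$, given by the $z$-components of $\xi^1,x^1,\xi^2,x^2,\dots$.

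We will use an elementary case of the disc theorem [20]. If closed balls $E$ and $E'$ lie in a connected open set $U$, there is a $C^\infty$ diffeomorphism of $\mathbb R^d$, equal to the identity outside a compact subset of $U$, that maps $E$ onto $E'$ by a dilation and a translation.

To see this, join $E$ to $E'$ by a smooth family of closed balls in $U$, with centers $c(\tau)$ and radii $r(\tau)$, $0\le\tau\le1$. Let $\psi\in C_c^\infty(U)$ equal $1$ on all of them. The time-one map of the field $\psi(z)[c'(\tau)+r'(\tau)(z-c(\tau))/r(\tau)]$ has the required properties.

**Lemma 4.1.** *Let $M,N\ge1$ be integers and let $D$ be the open unit ball of $\mathbb R^d$. There is a random pair $(w,E)$, with finitely many possible values, where $w\ge0$ is a $C^\infty$ function and $E\subset D$ is a closed ball of radius $1/(2\sqrt dM)$, such that:*

*(a) $w(z)=\|z\|^2$ if $\|z\|\ge1$;*

*(b) the center $c$ of $E$ is the only critical point of $w$, and $w$ is a positive multiple of $\|z-c\|^2$ on $E$;*

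*(c) for every search, the probability that one of the first $N$ points generated for $w$ lies in $E$ is at most $4N/M^d$.*

*Proof.* For a closed ball $E$, let $\widehat E$ be the concentric open ball of twice the radius. Start with $w_0(z)=\|z\|^2$ and $E_0=\{\|z\|\le1/2\}$. Put $K_l=MN$ for $l\le N$ and $K_{N+1}=M$. Then $\sum_lK_l^{-d}\le2M^{-d}$. For $l=1,\dots,N+1$, perform the following three operations.

First, divide $[-1/\sqrt d,1/\sqrt d]^d$ into $K_l^d$ congruent cubes and choose one uniformly. Let $E_l$ be the closed ball of radius $1/(2\sqrt dK_l)$ at its center. The possible balls $\widehat E_l$ are pairwise disjoint and lie in $D$.

Second, choose $T_l$ uniformly from a list of $K_l^d$ pairwise disjoint subsets of $D$, each of which makes

$$
U_l=\widehat E_{l-1}\cup T_l\cup\widehat E_l
$$

open and connected. If the two open balls meet, all these subsets may be empty. Otherwise, since $d\ge2$, their centers can be joined in $D$ by $K_l^d$ polygonal arcs that meet only at their endpoints. The portions of these arcs outside the two open balls are disjoint compact sets. Sufficiently thin open neighborhoods of them form the required list.

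Third, take a diffeomorphism $\varphi_l$, supported in $U_l$ as above, that maps $E_l$ onto $E_{l-1}$. Define $w_l=w_{l-1}\circ\varphi_l$.

The lists and diffeomorphisms are chosen by fixed rules, so there are finitely many outcomes. Set $(w,E)=(w_{N+1},E_{N+1})$. Properties (a) and (b) follow by induction.

To prove (c), let $\pi^i$ be the points generated for $w$. Call $\pi^i$ *lucky* if it belongs to $\widehat E_l\cup T_l$ for some $l\ge i$. If it is not lucky, it lies outside $U_l$ for all $l>i$. Then $w_i,\dots,w_{N+1}$ coincide near $\pi^i$.

It follows that, if none of $\pi^1,\dots,\pi^{i-1}$ is lucky, $\pi^i$ is the $i$-th point generated for $w_{i-1}$. The latter point depends only on the choices made before step $i$. For each $l\ge i$, disjointness shows that it lies in $\widehat E_l$ with probability at most $K_l^{-d}$, and likewise for $T_l$.

Thus $\pi^i$ is the first lucky point with probability at most $2\sum_lK_l^{-d}\le4M^{-d}$. Among the first $N$ points, any point in $E$ is lucky. Summing over $i\le N$ gives (c). □

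We now repeat this construction at infinitely many scales.

**Lemma 4.2.** *There exists $\sigma\in(0,1)$, depending only on $d$ and $q$, with the following property. Given integers $M_j\ge2^j$, $j\ge1$, define*

$$
r_0=\tfrac14,\qquad r_j=\frac{r_{j-1}}{4\sqrt d\,M_j},\qquad\varepsilon_j=\sigma2^{-j}r_j^q,\qquad N_j=\lceil2^{-j}M_j^d\rceil. \tag{11}
$$

*Then there is a random admissible function $a$ such that, for every deterministic or randomized local algorithm applied to (5), with probability one the approximations $x^N=(z^N,t_N)$ satisfy*

$$
a(z^N)>\varepsilon_j\quad\text{for all }N\le N_j\text{ and all sufficiently large }j. \tag{12}
$$

*Proof.* We construct $C^\infty$ functions $a_j$ and nested closed balls $B_j$, with centers $c_j$ and radii $r_j$. The point $c_j$ will be the only critical point of $a_j$, we will have $a_j>\varepsilon_j$ elsewhere, and

$$
a_j(z)=\varepsilon_j+\kappa_j\|z-c_j\|^2/r_j^2\quad\text{on }B_j,\qquad0<\kappa_j\le\varepsilon_j. \tag{13}
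$$

For $j=0$, use this formula on all of $\mathbb R^d$, with $c_0=(\frac12,\dots,\frac12)$ and $\kappa_0=\varepsilon_0$.

For $j\ge1$, draw an independent pair $(w,E)$ from Lemma 4.1, with parameters $M_j$ and $2N_j$. Choose $\eta_j>0$ so that, for every possible $w$, the partial derivatives of $\eta_jw$ of orders $0,\dots,q$ are bounded by $\varepsilon_j$ on the ball of radius $2$. This is possible because there are finitely many outcomes. In particular, $4\eta_j\le\varepsilon_j$.

Fix a smooth nondecreasing function $\beta$ that equals $0$ on $[0,1/2]$ and $1$ on $[3/4,\infty)$. With $\zeta=(z-c_{j-1})/r_{j-1}$, define

$$
a_j(z)=\beta(\|\zeta\|)\,a_{j-1}(z)+\big(1-\beta(\|\zeta\|)\big)\big(\varepsilon_j+\eta_jw(2\zeta)\big),\qquad B_j=\{z:2\zeta\in E\}. \tag{14}
$$

The radius of $B_j$ is $r_j$. By Lemma 4.1(b), (13) holds and $c_j$ is the only critical point with $\|\zeta\|<1/2$.

For $1/2\le\|\zeta\|\le1$, the function $a_j$ is radial and equals $\beta R_1+(1-\beta)R_2$, where

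$$
R_1=\varepsilon_{j-1}+\kappa_{j-1}\|\zeta\|^2,\qquad R_2=\varepsilon_j+4\eta_j\|\zeta\|^2 .
$$

Both have positive radial derivatives, and $R_2\le2\varepsilon_j\le R_1$. Hence the radial derivative $\beta R_1'+(1-\beta)R_2'+\beta'(R_1-R_2)$ is positive. Outside $B_{j-1}$ nothing has changed. Finally, (14) gives $a_j>\varepsilon_j$ away from $c_j$. This completes the induction.

By (13) and (14), all the partial derivatives of $a_j-a_{j-1}$ of orders $0,\dots,q$ are bounded by

$$
C\varepsilon_{j-1}r_{j-1}^{-q}=C\sigma2^{1-j},
$$

where $C$ depends only on $d$ and $q$. Thus $a_j$ converges in $C^q$ to a function $a\ge0$. Condition 3 of Definition 3.1 holds if $\sigma$ is small.

Let $z^*$ be the common point of the balls $B_j$. By (13), the derivatives of $a_j$ at $z^*$ of orders $0,\dots,q$ are $O(\varepsilon_jr_j^{-q})$, which tends to zero. This proves condition 1.

Outside $B_j$, we have $a=a_j$, so $\nabla a\ne0$ and $a>\varepsilon_j$ there. Near the boundary of the cube, $a=a_0$, and $c_0-z$ is a feasible descent direction. This proves condition 2.

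It remains to prove (12). Fix the seed and the draws made before stage $j$. Formula (14) converts the search defined by the algorithm on $a_j$ into a search on $w$. By Lemma 4.1(c), the probability that one of its first $2N_j$ points lies in $B_j$ is at most

$$
8N_j/M_j^d\le2^{4-j}.
$$

This event is jointly measurable in the seed and the draws, because $a_j$ has finitely many possible values. By Fubini's theorem and the Borel–Cantelli lemma, with probability one it occurs for only finitely many $j$. When it does not occur, locality shows that the first $2N_j$ points generated for $a$ are the same as those generated for $a_j$. They lie outside $B_j$, and (12) follows. □

Since $N_j\to\infty$, (12) implies that $a(z^N)>0$, and so $\chi(x^N)>0$, for every $N$. In particular, $N(\varepsilon)\to\infty$ as $\varepsilon\to0$.

**Theorem 4.1.** *Let $n\ge3$ and $q\ge2$. Let $b:(0,1)\to(0,\infty)$ be nonincreasing, with $\liminf_{\varepsilon\to0}\varepsilon^{(n-1)/q}b(\varepsilon)=0$. There exist a probability distribution on $\mathcal H$ and a sequence $\varepsilon_j\to0$ such that, for every local algorithm, with probability one at least one of the following holds:*

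*(a) $N(\varepsilon_j)>b(\varepsilon_j)$ for all sufficiently large $j$;*

*(b) the maximizer $\hat x$ of $f$ on $S$ is a limit point.*

*Proof.* We choose the integers $M_j$ recursively. By (11), $\varepsilon_j=A_jM_j^{-q}$, where $A_j>0$ is determined by the previous choices. By the hypothesis on $b$, there exists $\delta\in(0,1)$ such that $M_j=\lfloor(A_j/\delta)^{1/q}\rfloor$ satisfies $M_j\ge2^j$ and $2^{-j}M_j^d\ge b(\delta)$. Then $\varepsilon_j\ge\delta$, and so $b(\varepsilon_j)\le N_j$.

Take the distribution of Lemma 4.2, and suppose that (12) holds and (a) fails. For infinitely many $j$, the point $(z,t)=x^{N(\varepsilon_j)}$ satisfies $\chi(z,t)\le\varepsilon_j<a(z)$. By (7), $1-t\le\varepsilon_j$. Since $\chi$ is continuous and vanishes only on $S$, these points converge to $\hat x$. Their indices tend to infinity, so (b) holds. □

Consider the following properties of an algorithm. KKT and the sequential conditions refer to $PA(x^*)$.

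- **(P1)** Every limit point $x^*$ is an AGP point.
- **(P2)** Every limit point $x^*$ is a CAKKT point.
- **(P3)** Every limit point $x^*$ is a PAKKT point.
- **(P4)** Every limit point $x^*$ at which the error bound holds is a KKT point.
- **(P5)** If the constraints are concave inequalities, every limit point $x^*$ is a KKT point.
- **(P6)** Every limit point is ideal.

Let $W(\varepsilon)$ be the least integer such that, on every problem in $\mathcal H$, $N(\varepsilon)\le W(\varepsilon)$ with probability at least $1/2$. If there is none, put $W(\varepsilon)=\infty$. For a deterministic algorithm, this is the usual worst-case complexity.

**Corollary 4.1.** *Let $n\ge3$ and $q\ge2$. Suppose that a local algorithm has one of the properties (P1)–(P6), with probability one on each problem in $\mathcal H$. Then there exists $c>0$, which may depend on the algorithm, $n$, and $q$, such that*

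$$
W(\varepsilon)\ge c\,\varepsilon^{-(n-1)/q}\quad\text{for all sufficiently small }\varepsilon>0 .
$$

*Proof.* Otherwise, Theorem 4.1 applies with $b=W$. By Fubini's theorem, there is a fixed problem on which (12), and hence the alternative of Theorem 4.1, holds for almost every seed. By Lemma 3.1, each of (P1)–(P6) excludes case (b). Thus the probability that $N(\varepsilon_j)\le W(\varepsilon_j)$ tends to zero, contrary to the definition of $W$. □

**Remark.** Along $S$, the constraints of $PA(\hat x)$ agree up to order $q$ with those obtained by setting $a=0$. The latter have the same feasible set, and every subset of their gradients has locally constant rank. Consider any constraint qualification that is implied by this constant rank condition and depends only on the feasible set and the derivatives of order at most $q$ at feasible points. It necessarily holds at $\hat x$. Therefore, Corollary 4.1 remains valid if it replaces the error bound in (P4).

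Theorem 4.1 produces one bad limit point. For algorithms that are faster still, the whole sequence goes wrong.

**Theorem 4.2.** *Let $n\ge3$ and $q\ge2$. There is a probability distribution on $\mathcal H$ such that, for every local algorithm, with probability one the following statements hold for all $0<s<(n-1)/(4q)$:*

*(a) if $\chi(x^N)=O(N^{-1/s})$, then $x^N\to\hat x$;*

*(b) if $N(\varepsilon)=O(\varepsilon^{-s})$, then $x^{N(\varepsilon)}\to\hat x$ as $\varepsilon\to0$.*

*Proof.* Apply Lemma 4.2 with $M_j=2^{2^j}$. By (11),

$$
\log_2(1/\varepsilon_j)=q\,2^{j+1}+O(j),\qquad\log_2N_{j-1}=d\,2^{j-1}+O(j).
$$

Choose $\gamma$ with $4q/d<\gamma<1/s$. Then $\varepsilon_j\ge N_{j-1}^{-\gamma}$ for large $j$. If $N_{j-1}<N\le N_j$ and $j$ is large, (12) gives $a(z^N)>N^{-\gamma}$. Therefore, by (7),

$$
\chi(x^N)\ge\min\{1-t_N,\ N^{-\gamma}\}\quad\text{for all large }N .
$$

In case (a), $\chi(x^N)<N^{-\gamma}$ for large $N$. In case (b), the same inequality holds at $N=N(\varepsilon)$ for small $\varepsilon$, because $s\gamma<1$. In both cases $1-t_N\le\chi(x^N)\to0$, and Lemma 3.1(b) gives convergence to $\hat x$. □

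For example, take $q=2$ and $n\ge18$. On almost all these problems, Algorithm 2.1 converges to the worst point of $S$. So do the points returned by any other method with complexity $O(\varepsilon^{-2})$, up to logarithmic factors.

## 5 Attaining the lower bound

Searching all of $\Omega$ to accuracy $\varepsilon$ would cost of the order of $\varepsilon^{-n/q}$ evaluations. We save one dimension by combining a fine search on hyperplanes with a coarse search in the box. If descent carries the coarse solution away from an ideal point, its path crosses one of the hyperplanes near that point, and the fine search supplies a substitute.

Let $F_1,F_2,\dots$ enumerate the sections $\{x\in\Omega:x_i=\tau\}$, where $1\le i\le n$ and $\tau\in[0,1]$ is rational. Their union $F$ is dense in $\Omega$.

**Algorithm 5.1.** For $k=1,2,\dots$, set $\rho_k=2^k$ and $\Phi_k=\Gamma+f/\rho_k$, and execute the following steps.

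**Step 1.** For $l=1,\dots,k$, divide $F_l$ into $\lceil2^{-l}\rho_k^{1/q}\rceil^{n-1}$ congruent cubes. On each cube, replace $f,h,g$ with their Taylor polynomials of degree $q$ at the center. Minimize the resulting model of $\Phi_k$ on the cube, and evaluate $\Phi_k$ at the minimizer. Let $y^k$ be the best of these points.

**Step 2.** Let $v^k$ minimize $f+\sqrt k\,\Gamma$ on the grid $\{0,1/k,\dots,1\}^n$.

**Step 3.** Compute $\bar y^k=\mathrm{PG}(y^k,\rho_k,1/\rho_k)$ and $\bar v^k=\mathrm{PG}(v^k,\rho_k,1/\rho_k)$.

**Step 4.** Let $\bar x^k$ be whichever of $\bar y^k$ and $\bar v^k$ has the smaller value of $f$.

**Theorem 5.1.** *Let $n\ge2$, $q\ge2$, and $s=\max\{2,(n-1)/q\}$. On every problem (1), Algorithm 5.1 has properties (P1)–(P6) and satisfies*

$$
N(\varepsilon)=O(\varepsilon^{-s}),\qquad\chi(x^N)=O(N^{-1/s}).
$$

*The constants depend only on $n$, $q$, the number of constraints, and bounds on the data and their first two derivatives.*

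*Proof.* Step 1 takes at most $2^n(\rho_k^{(n-1)/q}+k)$ evaluations, Step 2 takes $(k+1)^n$, and Step 3 takes $O(\rho_k^2)$. The first $k$ iterations thus cost $O(\rho_k^s)$. By (4), $\chi(\bar x^k)=O(1/\rho_k)$. This proves the complexity bounds. By Proposition 2.1, it remains to prove (P6).

Fix $l$. The cubes in $F_l$ have side at most $2^l\rho_k^{-1/q}$. The derivatives of order $q$ are uniformly continuous, so the Taylor remainders on these cubes are uniformly $o(1/\rho_k)$. The same is true of the error in the model of $\Phi_k$, because $\Gamma$ is a locally Lipschitz function of the values of $h$ and $g$. Therefore, for every fixed $x\in F$,

$$
\Phi_k(\bar y^k)\le\Phi_k(y^k)\le\Phi_k(x)+o(1/\rho_k).
$$

Since $F$ is dense, $\Gamma(\bar y^k)\to\Gamma^*$. Multiplying by $\rho_k$ and using $\Gamma(\bar y^k)\ge\Gamma^*$, we also obtain

$$
\limsup_{k\to\infty}f(\bar y^k)\le f(x)\quad\text{for all }x\in F\cap S. \tag{15}
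$$

Next, compare $v^k$ with a grid point within distance $\sqrt n/k$ of an ideal point. This gives

$$
f(v^k)+\sqrt k\,\Gamma(v^k)\le f^*+\sqrt k\,\Gamma^*+O(k^{-1/2}).
$$

Hence all the limit points of $\{v^k\}$ are ideal, and $\Phi_k(v^k)-\min_\Omega\Phi_k\to0$. By (3), along the descent from $v^k$ to $\bar v^k$, the values of $\Gamma$ tend to $\Gamma^*$ and the step lengths tend to zero, uniformly as $k\to\infty$.

Let $x^*$ be a limit point of $\{\bar x^k\}$. We have shown that $x^*\in S$. Pass to a subsequence along which $\bar x^k\to x^*$, $v^k\to v$, and $\bar v^k\to\bar v$. If $\bar v=v$, Step 4 gives $f(x^*)\le f(v)=f^*$.

If $\bar v\ne v$, take an open box $Q\subset\mathbb R^n$ with rational vertices that contains $v$ and whose closure excludes $\bar v$. For large $k$ in the subsequence, the descent from $v^k$ starts in $Q$ and ends outside it. Its first points outside $Q$ accumulate at a point $x\in\partial Q\cap S$, by the uniform limits just established. This point has a rational coordinate, so $x\in F$. By Step 4 and (15), $f(x^*)\le f(x)$. Letting $Q$ shrink to $v$, we conclude that $f(x^*)\le f(v)=f^*$. □

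Combining Corollary 4.1 with Theorem 5.1 gives the exact order.

**Corollary 5.1.** *Let $q\ge2$ and $n\ge2q+1$. Consider any class of problems (1) that contains $\mathcal H$ and on which the number of constraints, the data, and their first two derivatives are uniformly bounded. For each of (P1)–(P6), the optimal worst-case evaluation complexity among local algorithms with that property is of order $\varepsilon^{-(n-1)/q}$. This holds for deterministic and for randomized algorithms.*

## 6 Final Remarks

At feasible limit points, a simple penalty method obtains AGP and PAKKT at no extra cost. At infeasible limit points, when $n\ge2q+1$, either condition costs as much as global optimality subject to minimal infeasibility. This gives a precise form to the informal claim of [11] about affordable algorithms. The trade-off concerns a single sequence of iterates. A separate routine can always find approximately stationary points of the infeasibility quickly, but Theorem 4.2 shows that the points it returns may be the worst ones for the objective function.

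Finite smoothness is essential for the lower bound. For $C^\infty$ data, Algorithm 5.1 with large $q$ has complexity $O(\varepsilon^{-2})$, although our bound on the constant is exponential in $n$. That algorithm is intended only to establish the evaluation bound, since its polynomial subproblems may be hard. We have not determined the optimal order for $n\le2q$, nor whether the factor $4$ in Theorem 4.2 can be reduced.
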